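# Attainability and inefficiency of locally optimal hazard smoothing

Claude

*Autonomous unpublished manuscript*

**Summary.** We study kernel estimation of a hazard function, or of one of its derivatives, at a point from randomly censored data. A procedure is usually called efficient if it has asymptotically the same distribution as the oracle, the kernel estimator with the mean squared error optimal local bandwidth. We show that an oracle whose bias is not negligible can be imitated only where it can be beaten by an arbitrarily large factor. Suppose that the squared bias is at least a fraction $\kappa$ of the oracle's mean squared error, and that some estimator comes within a small Kolmogorov distance $\varepsilon$ of the oracle's law. Then a second estimator, computed from the values of the first on subsamples, has asymptotically at most $C\varepsilon^{2\kappa}$ times the oracle's mean squared error. No smoothness class and no expansion of the bias is assumed, and the exponent is sharp. Related results hold for bandwidth selectors if the bias is monotone or of the same order as the standard deviation. For arbitrary classes of convex or concave hazard functions with uniformly doubling curvature we prove the converse, for nonnegative symmetric kernels and under boundedness conditions. There, uniformly efficient local bandwidth choice is possible if and only if some estimator has a mean squared error of uniformly smaller order than the oracle's.

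## 1. Introduction

Müller and Wang (1990) proved that the optimal local bandwidth of a kernel hazard estimator can be estimated from the data. They assume that the hazard function has $k$ continuous derivatives, where $k$ is the order of the kernel, and that $h^{(k)}(x)\ne0$. Their bandwidth minimizes a pilot estimate of the local mean squared error (MSE). The resulting estimator has the same limit law as the estimator which uses the optimal bandwidth. We call the latter the *oracle*.

Imitating the oracle has been a standard goal of local smoothing. Examples are Woodroofe (1970), Krieger and Pickands (1981), Abramson (1982) and Hall (1993) for densities, and Imbens and Kalyanaraman (2012) for regression discontinuities. Bibaut and van der Laan (2017) estimate the optimal smoothing level when the bias follows a power law with unknown exponent.

All these results rest on an expansion of the bias, and they are open to a familiar objection: the same expansion allows one to remove the bias, and so to do much better than the oracle. Loader (1999) raised this objection against plug-in rules. Related criticism of asymptotics at a fixed function is found in Brown, Low and Zhao (1997) and Armstrong and Kolesár (2020). For global bandwidths the objection has an answer. Cross-validation is asymptotically optimal for every bounded density (Stone, 1984), and cross-validated kernel estimators can attain exact minimax constants (Dalelane, 2005). One would like a local method of the same kind, which finds the optimal bandwidth on a class of functions where the oracle is worth imitating.

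We show that no such method and no such class exist, as long as the bias of the oracle is not negligible. Theorem 1 transforms an arbitrary estimator into a new one. Wherever the first estimator comes close to the law of the oracle, the MSE of the second is a small fraction of that of the oracle. The hazard function, or the derivative to be estimated, need only be continuous at the point. Theorem 2 treats two other notions of optimality, small relative error of the bandwidth and asymptotically minimal MSE, each under one further condition. Theorem 3 gives a necessary and sufficient condition for efficient local bandwidth choice on classes of convex or concave hazard functions with doubling curvature. It also shows that on these classes the criterion of Müller and Wang, with a suitable pilot, succeeds whenever any method does. Theorem 4 shows that our bound is sharp and that the condition on the bias cannot be dropped.

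The closest earlier work known to us is that of Pfanzagl (1999). He showed that centered normal limit laws cannot be attained uniformly at an optimal rate $n^{-a}$ with $a<1/2$. Banerjee, Durot and Sen (2019) showed that averaging over subsamples makes estimators with slow rates and negligible bias superefficient. We also use subsamples, and we estimate their spread by quantiles as in Bertail, Politis and Romano (1999). Averaging alone fails here. The oracle is biased, and the ratio of its bias to its standard deviation is unknown and need not converge. The new step is to recover the bias from the optimality of the bandwidth, by a discrete form of the envelope theorem (compare Milgrom and Segal, 2002). The impossibility theorems of Lepski (1990), Brown and Low (1996) and Devroye and Lugosi (2000) concern particular large classes of functions, whereas the class in Theorem 1 is arbitrary.

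Section 2 contains the notation and an inversion formula for the parameter. The theorems are stated in Sect. 3 and discussed in Sect. 4. The remaining proofs are in Sect. 5.

## 2. Preliminary results and inversion formula

We observe i.i.d. pairs $(X_i,\delta_i)$, $i=1,\dots,n$. Here $X_i$ is the minimum of a lifetime with hazard function $h$ and an independent censoring time with distribution function (d.f.) $G$, and $\delta_i=1$ if the lifetime is observed. Let $L$ be the d.f. of $X_i$ and $\bar L=1-L$. Fix $x>0$ and an integer $\nu\ge0$, and put $\theta=h^{(\nu)}(x)$. We assume that $h^{(\nu)}$ exists near $x$ and that

$$h^{(\nu)}\text{ and }L\text{ are continuous at }x,\qquad h(x)>0,\qquad L(x)<1. \tag{2.1}$$

The kernel $K$ is Lipschitz continuous on $\mathbb R$ and vanishes outside $[-1,1]$. Its moments $\int u^jK(u)\,du$ are $0$ for $j<\nu$ and $(-1)^\nu\nu!$ for $j=\nu$. Write

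$$K_b(t)=b^{-\nu-1}K\Big(\frac{x-t}{b}\Big),\qquad N(t)=\#\{i:X_i\le t,\ \delta_i=1\},\qquad Y(t)=\#\{i:X_i\ge t\}.$$

The smoothed Nelson estimator (Ramlau-Hansen, 1983) is

$$\hat\theta_n(b)=\int K_b(t)\,\frac{dN(t)}{Y(t)}. \tag{2.2}$$

Put

$$\beta(b)=\int K_b\,h\,dt-\theta,\qquad v(b)=\int K_b^2\,\frac h{\bar L}\,dt,\qquad Q_n(b)=\beta(b)^2+\frac{v(b)}n. \tag{2.3}$$

For $\nu=0$, $Q_n$ is the finite MSE which Müller and Wang estimate. As $b\to0$ we have $\beta(b)\to0$ and $v(b)\sim Vb^{-2\nu-1}$, where $V=\|K\|_2^2\,h(x)/\bar L(x)$. Since $K$ is Lipschitz, there is $C=C(K,\nu)$ such that for all small $b$

$$|v(b')/v(b)-1|\le C(1-b'/b),\qquad b/2\le b'\le b. \tag{2.4}$$

Choose $\bar b<x$ so that $h$ and $\bar L$ are bounded away from zero and infinity on $[x-\bar b,x+\bar b]$. We assume that, for some such $\bar b$,

$$\beta(b)\ne0\quad\text{for }0<b\le\bar b. \tag{2.5}$$

If (2.5) fails, there are arbitrarily small bandwidths without bias, and the minimal MSE is of order $1/n$; compare Sain and Scott (2002).

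**Lemma 1.** *Under* (2.1), *uniformly in $0<b\le\bar b$,*

$$E(\hat\theta_n(b)-\theta)^2=Q_n(b)\{1+O(n^{-1/2})\},$$

*and the Kolmogorov distance between the law of $\hat\theta_n(b)$ and $\mathcal N(\theta+\beta(b),v(b)/n)$ is $O((nb)^{-1/2}+n^{-1/3})$. The constants depend only on $K$, $\nu$ and the bounds for $\bar b$, $h$ and $\bar L$.*

The optimal local bandwidth $b_n^*$ is the smallest minimizer of $Q_n$ on $(0,\bar b]$. Write

$$\beta_n=\beta(b_n^*),\quad v_n=v(b_n^*),\quad \mu_n=\theta+\beta_n,\quad \sigma_n^2=v_n/n,\quad R_n=\beta_n^2+\sigma_n^2 . \tag{2.6}$$

Then $R_n\to0$, and hence $b_n^*\to0$ and $nb_n^*\to\infty$. In particular, the choice of $\bar b$ is immaterial for large $n$. For any sequence $T=(T_n)$ of estimators let

$$d_n(T)=\sup_t\Big|P(T_n\le t)-\Phi\Big(\frac{t-\mu_n}{\sigma_n}\Big)\Big|. \tag{2.7}$$

We call $T$ *efficient* if $d_n(T)\to0$. Under the assumptions of Müller and Wang this is the conclusion of their Theorem 1, and $\beta_n^2/R_n\to(2\nu+1)/(2k+1)$.

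The rest of this section and Theorem 1 hold in the following *general setting*. The data are i.i.d., and $\theta$ is any real parameter. The index $b$ ranges over an arbitrary set, on which functions $\beta$ and $v>0$ are given. We require only that $Q_n=\beta^2+v/n$ has a minimizer $b_n^*$ for every $n$, and that $R_n\to0$. The notation (2.6), (2.7) is retained.

**Inversion formula.** *Let $l=g_0<g_1<\dots<g_p=m$ be positive integers with $g_i/g_{i-1}\le1+\eta$, and put*

$$D=\sum_{i=1}^p\frac{v_{g_i}-v_{g_{i-1}}}{g_{i-1}}=\sum_{i=1}^p\Big(\frac{g_i}{g_{i-1}}-1\Big)\sigma_{g_i}^2+\sigma_m^2-\sigma_l^2. \tag{2.8}$$

*Then*

$$0\le\beta_l^2-\beta_m^2\le D\le(1+\eta)(\beta_l^2-\beta_m^2), \tag{2.9}$$

*and if $\mu_l\ne\mu_m$,*

$$\theta=\frac{\mu_l+\mu_m}2-\frac{\beta_l^2-\beta_m^2}{2(\mu_l-\mu_m)}. \tag{2.10}$$

*Proof.* Let $g<g'$. The inequalities $Q_{g'}(b_{g'}^*)\le Q_{g'}(b_g^*)$ and $Q_g(b_g^*)\le Q_g(b_{g'}^*)$ read

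$$\frac{v_{g'}-v_g}{g'}\le\beta_g^2-\beta_{g'}^2\le\frac{v_{g'}-v_g}{g}. \tag{2.11}$$

They force $v_{g'}\ge v_g$. Summing over consecutive pairs gives (2.9). Finally, $\beta_l^2-\beta_m^2=(\mu_l-\mu_m)(\mu_l+\mu_m-2\theta)$. □

Thus $\theta$ is nearly determined by the means and variances of the oracle over a range of sample sizes. We also need bounds on the decay of $R_n$.

**Lemma 2.** *Let $m\le n$ and $0<\kappa<1$. Then $R_n\le R_m\le(n/m)R_n$. If $\beta_g^2\ge\kappa R_g$ for $m\le g\le n$, then $R_m\le e\,(n/m)^{1-\kappa}R_n$. If $\sigma_g^2\ge\kappa R_g$ for these $g$, then $R_m\ge\frac12(n/m)^\kappa R_n$.*

*Proof.* The first claim follows from $Q_n\le Q_m\le(n/m)Q_n$. For the others, iterate

$$R_g\le Q_g(b_{g+1}^*)=R_{g+1}+\frac{\sigma_{g+1}^2}g,\qquad R_{g+1}\le Q_{g+1}(b_g^*)=R_g-\frac{\sigma_g^2}{g+1},$$

and compare the harmonic sums with $\log(n/m)$. □

## 3. Main results

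Let $T$ be any sequence of estimators and let $0<\kappa<1$. We first construct an empirical version of (2.10).

Let $m\le n$ be a power of two and $r=\lfloor n/m\rfloor$. The grid $\Gamma=\{\lceil2^{i/r}\rceil:i=0,1,\dots\}$ contains all powers of two. For $g\in\Gamma$ with predecessor $g^-$ put $w_g=g/g^--1$. Sums over $g$ will run through $\Gamma$.

For each $g\in\Gamma$ with $g\le m$, compute $T_g$ on $\lfloor n/g\rfloor$ disjoint blocks of $g$ observations. Let $\hat F_g$ be the empirical d.f. of these values, and set

$$\hat\mu_g=\hat F_g^{-1}(1/2),\qquad\hat\sigma_g=\hat F_g^{-1}(\Phi(1))-\hat\mu_g .$$

For a power of two $l<m$ let

$$\hat D_l=\sum_{l<g\le m}w_g\hat\sigma_g^2+\hat\sigma_m^2-\hat\sigma_l^2,\qquad\hat A_l=\hat D_l+2\hat\sigma_l^2 .$$

Take the largest such $l$ for which $(\hat\mu_l-\hat\mu_m)^2>\kappa\hat A_l/64$, and define

$$U_m=\frac{\hat\mu_l+\hat\mu_m}2-\frac{\hat D_l}{2(\hat\mu_l-\hat\mu_m)}. \tag{3.1}$$

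If there is no such $l$, let $U_m=\hat\mu_m$. Finally put $s_m=|U_m-\hat\mu_m|+\hat\sigma_m$ and $I_m=[U_m-s_m,U_m+s_m]$.

Our basic condition is that, for some integer $n_1$,

$$\beta_g^2\ge\kappa R_g\quad\text{and}\quad d_g(T)\le\varepsilon\qquad\text{for all integers }g\ge n_1. \tag{3.2}$$

**Lemma 3.** *There are positive constants $c_1,c_2,C$, depending only on a positive lower bound for $\kappa$, with the following property. Assume* (3.2) *with $\varepsilon\le c_1$ and $n_1\ge1/\varepsilon$. Let $r\ge1/c_1$ and $R_m\le\kappa R_{2n_1}/4$. Then there is an event $\Omega_m$ with $P(\Omega_m^c)\le Ce^{-c_2r}$ on which*

$$|U_m-\theta|\le\tfrac12R_m^{1/2}\le s_m\le2R_m^{1/2},$$

*and*

$$E\{(U_m-\theta)^2;\Omega_m\}\le CR_m(\varepsilon^2+1/r).$$

The intervals $I_m$ serve to control the error outside $\Omega_m$. Let $m_0$ be the largest power of two not exceeding $\varepsilon^2n$. Let $m_i=2^{-i}m_0$, and let $J$ be the first index with $m_J\le\sqrt n$. We define $S_n$ by projecting $U_{m_0}$ successively onto $I_{m_1},\dots,I_{m_J}$ and then onto $[-n,n]$. For the finitely many $n$ with $\varepsilon^2\sqrt n<2$, let $S_n=T_n$. The construction uses only $T$, $\kappa$, $\varepsilon$ and the data.

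**Theorem 1.** *Consider the general setting. There are $\varepsilon_0>0$ and $C$, depending only on a positive lower bound for $\kappa$, such that for every $T$ and every $0<\varepsilon\le\varepsilon_0$,*

$$\limsup_{n\to\infty}\frac{E(S_n-\theta)^2}{R_n}\le C\varepsilon^{2\kappa} \tag{3.3}$$

*under every law for which* (3.2) *holds.*

*The ratio in* (3.3) *may be replaced by its supremum over any collection of problems in which* (3.2) *holds with a common $n_1$, $R_n\to0$ uniformly, and $|\theta|$ and $1/R_1$ are bounded.*

*Proof.* We may assume $n_1\ge1/\varepsilon$. The block numbers satisfy $r_i=\lfloor n/m_i\rfloor\ge2^{i-1}\varepsilon^{-2}$, and $m_J>\sqrt n/2$. For large $n$, Lemma 3 therefore applies to each of $m_0,\dots,m_J$, and $|\theta|\le n$.

Projection onto an interval which contains $\theta$ does not increase the error. If all the events $\Omega_{m_i}$ occur, then $|S_n-\theta|\le|U_{m_0}-\theta|$. Otherwise let $i$ be the largest index for which $\Omega_{m_i}$ fails. If $i<J$, the projection onto $I_{m_{i+1}}$ gives

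$$(S_n-\theta)^2\le16R_{m_{i+1}}\le2^{i+5}R_{m_0}.$$

If $i=J$, then $|S_n-\theta|\le2n$. Hence

$$E(S_n-\theta)^2\le CR_{m_0}\Big\{\varepsilon^2+\sum_{i\ge0}2^i\exp(-c_22^{i-1}\varepsilon^{-2})\Big\}+Cn^2e^{-c_2\lfloor\sqrt n\rfloor}.$$

The expression in braces is at most $C\varepsilon^2$. Lemma 2 gives $R_{m_0}\le2e\,\varepsilon^{-2(1-\kappa)}R_n$. The last term is $o(R_n)$, because $R_n\ge R_1/n$. Since also $R_{2n_1}\ge R_1/(2n_1)$, every step is uniform under the stated conditions. □

**Corollary.** *Let $T$ be efficient on a class $\mathcal P$ of laws, each of which satisfies $\beta_n^2\ge\kappa R_n$ for large $n$. Then for every $\eta>0$ there is one estimator with*

$$\limsup_{n\to\infty} E(S_n-\theta)^2/R_n\le\eta\quad\text{throughout }\mathcal P.$$

*Suppose in addition that both assumptions hold uniformly on $\mathcal P$, that $R_n\to0$ uniformly, and that $|\theta|$ and $1/R_1$ are bounded. Then there is an estimator with*

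$$\sup_{\mathcal P}E(S_n-\theta)^2/R_n\to0 .$$

For the second statement, apply Theorem 1 with $\varepsilon=\varepsilon_0/i$ and let $i$ increase sufficiently slowly with $n$.

We return to hazard estimation and consider bandwidth selectors. In part (b) below, $Q_n(b)$ is read as $\infty$ for $b>\bar b$.

**Theorem 2.** *Let $\hat b_n$ be any data-based bandwidth and let $0<\kappa<1$. Consider laws which satisfy* (2.1), (2.5) *and $\beta_n^2\ge\kappa R_n$ for large $n$.*

(a) *There are $\varepsilon_1>0$ and $C$, depending only on $K$, $\nu$ and a positive lower bound for $\kappa$, such that for each $0<\varepsilon\le\varepsilon_1$ one estimator satisfies* (3.3) *under every such law for which $|\beta|$ is nondecreasing near $0$ and*

$$P(|\hat b_n/b_n^*-1|>\varepsilon)\le\varepsilon\quad\text{for large }n.$$

(b) *For each $\eta>0$ one estimator satisfies*

$$\limsup_{n\to\infty}P(|S_n-\theta|>\eta R_n^{1/2})\le\eta$$

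*under every such law for which $\sigma_n^2\ge\kappa R_n$ for large $n$ and $Q_n(\hat b_n)/R_n\to1$ in probability.*

For the converse we let $x$ vary in a bounded open interval $\mathcal J\subset(0,\infty)$. Let $\nu=0$ and let $K$ be nonnegative and symmetric. For $\Lambda>1$, denote by $\mathcal D_\Lambda$ the set of laws with the following properties.

- On $\mathcal J$ we have $\Lambda^{-1}\le h\le\Lambda$ and $\bar L\ge\Lambda^{-1}$, and $L$ has Lipschitz constant $\Lambda$.
- The function $h$ is convex or concave on $\mathcal J$. There, the measure $|h''|$ agrees with a measure $\rho$ on $\mathbb R$ which satisfies

$$\Lambda^{-1}\le\rho(\mathcal J)\le\Lambda,\qquad\rho[y-2b,y+2b]\le\Lambda\,\rho[y-b,y+b]\quad(y\in\mathbb R,\ b>0).$$

For suitable $\Lambda$, the measure $\rho$ may have any measurable density between two positive constants. It may also have the density $|t-t_0|^\gamma$ with $\gamma>-1$, or be singular. So $h''$ may vanish or fail to exist at a point, and the rate of the oracle may change with $x$.

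Let $\bar b(x)$ be a quarter of the distance from $x$ to the boundary of $\mathcal J$. Estimators are assumed jointly measurable in $x$ and the data. Given a pilot estimator $\tilde h$, the criterion of Müller and Wang is

$$\hat Q_n(x,b)=\Big\{\int K(u)\tilde h(x-bu)\,du-\tilde h(x)\Big\}^2+\frac1{nb}\int K(u)^2\frac{\tilde h(x-bu)}{\bar L_n(x-bu)}\,du, \tag{3.4}$$

where $\bar L_n(t)=1-(n+1)^{-1}\#\{i:X_i\le t\}$.

**Theorem 3.** *Let $\nu=0$, let $K$ be nonnegative and symmetric, and let $\mathcal P$ be any subset of $\mathcal D_\Lambda$. The following statements are equivalent, all limits being uniform over $\mathcal P$ and over $x$ in compact subsets of $\mathcal J$.*

(i) *Some estimator $T_n(x)$ is efficient.*

(ii) *Some selector satisfies $\hat b_n(x)/b_n^*(x)\to1$ in probability.*

(iii) *Some selector satisfies $Q_n(x,\hat b_n(x))/R_n(x)\to1$ in probability.*

(iv) *Some estimator satisfies $E(\tilde h_n(x)-h(x))^2/R_n(x)\to0$.*

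*If they hold, truncate the estimator in* (iv) *to $[\Lambda^{-1},\Lambda]$ and use it as the pilot in* (3.4). *Then the smallest minimizer of* (3.4) *over $(0,\bar b(x)]$ satisfies* (ii) *and* (iii), *and the kernel estimator with this bandwidth satisfies* (i).

The last theorem concerns the sharpness of Theorems 1 and 2(a).

**Theorem 4.** *Let $\nu=0$, and let $K$ be symmetric and positive on $(-1,1)$. Fix a continuous censoring d.f. with $G(x)<1$.*

(a) *Let $0<\kappa<1$. There is $c>0$ such that for every sufficiently small $\varepsilon$ there are a class $\mathcal P$ and nonrandom bandwidths $b_n$ with the following properties. Throughout $\mathcal P$ the bias is positive and increasing, and from a common index on,*

$$|b_n/b_n^*-1|\le\varepsilon,\qquad d_n(T)\le\varepsilon\ \text{ for }T_n=\hat\theta_n(b_n),\qquad|\beta_n^2/R_n-\kappa|\le\varepsilon .$$

*Every estimator $S_n$ has $\limsup E(S_n-\theta)^2/R_n\ge c\,\varepsilon^{2\kappa}$ under some law in $\mathcal P$.*

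(b) *There is a class $\mathcal P$ on which, uniformly, $\beta_n^2/R_n\to0$, $b_n^*\sim2/\log n$ and $\hat\theta_n(2/\log n)$ is efficient, while*

$$\liminf_{n\to\infty}\ \inf_{S_n}\ \sup_{\mathcal P}E(S_n-\theta)^2/R_n>0 .$$

Since $\varepsilon^{2(\kappa-\varepsilon)}\le3\varepsilon^{2\kappa}$, the lower bound in (a) matches (3.3) up to a constant.

## 4. Discussion

1. Theorem 2(a) can be read as a lower bound for all bandwidth selectors. Take a class with monotone bias on which $\beta_n^2\ge\kappa R_n$ for large $n$. Suppose that no estimator has asymptotically less than $\eta$ times the oracle's MSE throughout the class, where $0<\eta\le1$. Then every selector has, under some law in the class and for infinitely many $n$, a relative error above $c\eta^{1/(2\kappa)}$ with probability above $c\eta^{1/(2\kappa)}$. No least favorable subfamily has to be constructed.

2. The inversion formula explains why global bandwidths behave differently. For integrated squared error, the argument leading to (2.9) recovers $\|\mu_l-\theta\|^2-\|\mu_m-\theta\|^2$, where $\theta$ is now a curve. This is a single linear equation for $\theta$. It determines a real parameter, but it says almost nothing about a function.

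3. Theorem 1 uses neither censoring nor kernels. It applies to i.i.d. problems in which a tuning parameter is defined as optimal by minimizing $\beta^2+v/n$. Examples are density estimation at a point, regression discontinuities and truncated inverse probability weighting. The tuning parameter may be multivariate.

4. Confidence intervals are obtained along the way. Under (3.2), Lemma 3 and Chebyshev's inequality show that $U_{m_0}\pm t\varepsilon s_{m_0}$ has asymptotic coverage at least $1-Ct^{-2}-Ce^{-c/\varepsilon^2}$. On $\Omega_{m_0}$ its length is at most $Ct\varepsilon^\kappa R_n^{1/2}$. For small $\varepsilon$ this is far below the root MSE of the oracle.

5. The results have the following limits. We do not recommend $S_n$ for practice: its constants are large, and nothing is claimed where (3.2) fails. Without uniformity, the estimator in the Corollary depends on the desired factor $\eta$. The converse is proved only in the setting of Theorem 3, and it does not say that every successful pilot satisfies (iv).

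Finally, the theorems concern imitation of the oracle, and not the inequality $\limsup E(T_n-\theta)^2/R_n\le1$. That inequality does not imply that an arbitrary gain is possible. For small $\varepsilon$ it is satisfied by $S_n$ on the class of Theorem 4(a), where the possible gain is bounded.

## 5. Auxiliary results and proofs

*Proof of Lemma 1.* Let $y(t)=P(X_i\ge t)$, which equals $\bar L(t)$ almost everywhere. Consider the counting process martingales

$$M_i(t)=1_{\{X_i\le t,\delta_i=1\}}-\int_0^t1_{\{X_i\ge s\}}h(s)\,ds,\qquad M=\sum_iM_i .$$

The variables $\zeta_i=\int(K_b/y)\,dM_i$ are i.i.d. with mean $0$ and variance $v(b)\ge cb^{-2\nu-1}$, and $|\zeta_i|\le Cb^{-\nu-1}$. With the convention $1/Y=0$ when $Y=0$,

$$\hat\theta_n(b)=\theta+\beta(b)+\frac1n\sum_{i=1}^n\zeta_i+e_n,\qquad e_n=\int K_b\Big(\frac1Y-\frac1{ny}\Big)dM-\int K_b\,1_{\{Y=0\}}h\,dt .$$

The variable $Y(t)$ is binomial with success probability bounded below. Splitting at $Y=ny/2$ gives $E\{(Y-ny)^2/Y;\,Y>0\}\le C$. So the first integral in $e_n$ has second moment

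$$\int K_b^2\,h\,(ny)^{-2}E\{(Y-ny)^2/Y;\,Y>0\}\,dt\le Cv(b)/n^2.$$

The second integral has second moment at most $Cb^{-2\nu}e^{-cn}$. Thus $Ee_n^2\le Cv(b)/n^2$, and Minkowski's inequality gives the first claim.

The Berry–Esseen bound for the sum of the $\zeta_i$ is $C(nb)^{-1/2}$. Moreover $P\{|e_n|>n^{-1/3}(v(b)/n)^{1/2}\}\le Cn^{-1/3}$. This gives the second claim. □

*Proof of Lemma 3.* Let $l^*$ be the largest power of two with $R_{l^*}\ge4R_m/\kappa$, and write $R^*=R_{l^*}$. The interval $[n_1,2n_1]$ contains a power of two. By Lemma 2, therefore,

$$n_1\le l^*<m,\qquad4R_m/\kappa\le R^*\le8R_m/\kappa .$$

Each interval $(2^j,2^{j+1}]$ contains at most $r$ points of $\Gamma$. Further, $w_g\le1/r+1/g^-\le1/r+\varepsilon\le1$ for $g>l^*$. Let $D_l$ and $A_l$ be defined like $\hat D_l$ and $\hat A_l$, with $\sigma_g$ in place of $\hat\sigma_g$. For powers of two $l^*\le l<m$, (2.9) gives

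$$A_l=\sum_{l<g\le m}w_g\sigma_g^2+\sigma_m^2+\sigma_l^2\le2R_l,\qquad|D_l-(\beta_l^2-\beta_m^2)|\le(1/r+\varepsilon)A_l. \tag{5.1}$$

Put $\pi_g=\sup_t|\hat F_g(t)-P(T_g\le t)|$ and $\eta_g=\pi_g+\varepsilon$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that

$$P(\pi_g>t)\le2\exp(-2\lfloor n/g\rfloor t^2),\qquad t>0.$$

It implies $E\pi_g^2\le1/\lfloor n/g\rfloor$. Let $\Omega_m$ be the event that $\pi_g\le c_1$ for all $g\in\Gamma\cap[l^*,m]$. Since $\lfloor n/g\rfloor\ge2^jr$ for $g\le2^{-j}m$,

$$P(\Omega_m^c)\le\sum_{j\ge0}2r\exp(-2^{j+1}rc_1^2).$$

This has the required form once $c_1$ is fixed.

We now work on $\Omega_m$, with $c_1\le1/20$. The constants $C$ below do not depend on $c_1$. For $l^*\le g\le m$, the d.f. $\hat F_g$ is uniformly within $\eta_g\le2c_1$ of the d.f. of $\mathcal N(\mu_g,\sigma_g^2)$. Comparing quantiles gives

$$|\hat\mu_g-\mu_g|\le C\eta_g\sigma_g,\qquad|\hat\sigma_g^2-\sigma_g^2|\le C\eta_g\sigma_g^2. \tag{5.2}$$

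For small $c_1$ it follows that $A_l/2\le\hat A_l\le2A_l$.

We have $|\beta_{l^*}|\ge(\kappa R^*)^{1/2}$ and $|\beta_m|\le\frac12(\kappa R^*)^{1/2}$. By (5.1) and (5.2), for small $c_1$,

$$(\hat\mu_{l^*}-\hat\mu_m)^2>\kappa R^*/16\ge\kappa\hat A_{l^*}/64 .$$

So the index $l$ selected in (3.1) exists and is at least $l^*$. It satisfies

$$(\hat\mu_l-\hat\mu_m)^2\ge\kappa A_l/128. \tag{5.3}$$

By (3.1),

$$2(\hat\mu_l-\hat\mu_m)(U_m-\theta)=(\hat\mu_l-\theta)^2-(\hat\mu_m-\theta)^2-\hat D_l. \tag{5.4}$$

Write the right side as

$$\{(\hat\mu_l-\theta)^2-\beta_l^2\}-\{(\hat\mu_m-\theta)^2-\beta_m^2\}+\{\beta_l^2-\beta_m^2-D_l\}+\{D_l-\hat D_l\}.$$

Since $\sigma_l^2+\sigma_m^2\le A_l\le2R^*$, (5.1) and (5.2) bound the first three terms by

$$C(\eta_l+\eta_m+1/r)(A_lR^*)^{1/2}.$$

By (5.2) and the Cauchy–Schwarz inequality, the fourth is at most

$$CA_l^{1/2}\Big\{R^*(\eta_l^2+\eta_m^2)+\sum_{l^*<g\le m}w_g\sigma_g^2\eta_g^2\Big\}^{1/2}.$$

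With (5.3) we obtain

$$(U_m-\theta)^2\le C\Big\{R^*(\eta_l^2+\eta_m^2+r^{-2})+\sum_{l^*<g\le m}w_g\sigma_g^2\eta_g^2\Big\}. \tag{5.5}$$

The coefficients $w_g\sigma_g^2$ are nonrandom and have sum at most $2R^*$. So the right side of (5.5) is at most $Cc_1^2R_m$.

Now fix $c_1$ so small that $|U_m-\theta|\le R_m^{1/2}/8$ and that $s_m$ differs from $|\beta_m|+\sigma_m$ by at most $R_m^{1/2}/4$. Since $R_m^{1/2}\le|\beta_m|+\sigma_m\le(2R_m)^{1/2}$, the asserted inequalities on $\Omega_m$ follow.

Finally, $\pi_l^2+\pi_m^2$ is at most the sum of $\pi_g^2$ over all powers of two $g\le m$. This sum has expectation at most $2/r$. Taking expectations in (5.5) completes the proof. □

*Proof of Theorem 2.* (a) Regard consecutive pairs of observations as single observations. From $n$ pairs, compute $\hat b_n$ on the first members. Let $T_n$ be the estimator (2.2) on the second members, with bandwidth $b=(1-\varepsilon)\hat b_n$.

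For large $n$ we have $(1-2\varepsilon)b_n^*\le b\le b_n^*$ with probability at least $1-\varepsilon$. In that case (2.4) gives $|v(b)/v_n-1|\le C\varepsilon$. Monotonicity of $|\beta|$ and optimality of $b_n^*$ give

$$0\le\beta_n^2-\beta(b)^2\le(v(b)-v_n)/n\le C\varepsilon\sigma_n^2 .$$

Since $\beta$ is continuous, (2.5) shows that $\beta(b)$ and $\beta_n$ have the same sign. Hence

$$|\beta(b)-\beta_n|\le C\varepsilon\sigma_n^2/|\beta_n|\le C\kappa^{-1/2}\varepsilon\sigma_n .$$

Lemma 1, applied conditionally on $\hat b_n$, now gives $d_n(T)\le C'\varepsilon$ for large $n$. Apply Theorem 1, with $C'\varepsilon$ in place of $\varepsilon$, to $\lfloor n/2\rfloor$ pairs, and use $R_{\lfloor n/2\rfloor}\le3R_n$.

(b) Fix an integer $A$ with $A^\kappa\ge40$, and let $0<\varepsilon\le1/2$. Let $p$ be the smallest integer with $(1+\varepsilon)^p\ge A^2$, and put

$$g_i=\lfloor\varepsilon^2n(1+\varepsilon)^{i-p}\rfloor\quad(0\le i\le p),\qquad l=g_0,\quad m=g_p .$$

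For large $n$ we have $A^2l\le m\le3A^2l$, and so $R_l\le3A^2R_m$. Let $a_i$ be the bandwidth selected from the first $g_i$ observations. Then $Q_{g_i}(a_i)=R_{g_i}+o_p(R_m)$. By (2.5), $a_i\to0$ and $na_i\to\infty$ in probability.

The inequalities (2.11) therefore hold for the $a_i$ up to errors $o_p(R_m)$. Since $p$ is fixed and $g_i/g_{i-1}\to1+\varepsilon$, the sum $D=\sum_i\{v(a_i)-v(a_{i-1})\}/g_{i-1}$ satisfies

$$|D-\beta(a_0)^2+\beta(a_p)^2|\le\varepsilon R_l+o_p(R_m). \tag{5.6}$$

Let $\hat V$ be a consistent estimator of $V$, obtained from $\bar L_n(x)$ and a kernel estimator of $h(x)$ with bandwidth $n^{-1/2}$. Replacing $v(a_i)$ by $\hat Va_i^{-2\nu-1}$ in $D$ gives $\hat D=D+o_p(R_m)$.

By Lemma 2, with probability tending to one,

$$\beta(a_0)^2\ge R_{Al}-\frac{v(a_0)}{Al}\ge(1-3A^{-\kappa})R_{Al}\ge\tfrac14A^\kappa R_m\ge10R_m .$$

As $\beta(a_p)^2\le R_m+o_p(R_m)$, we have $|\beta(a_0)-\beta(a_p)|\ge2R_m^{1/2}$ with probability tending to one.

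Let $\hat\mu_l$ and $\hat\mu_m$ be the estimators (2.2) with bandwidths $a_0$ and $a_p$, computed on the last $\lfloor n/2\rfloor$ observations. Define $S_n$ by (3.1), with $\hat D$ in place of $\hat D_l$. By Lemma 2, $v(a_i)\le(1+o_p(1))mR_m$. Lemma 1 thus yields $t=t(\eta)$ such that, with asymptotic probability at least $1-\eta$, the two estimators are within $t\varepsilon R_m^{1/2}$ of $\theta+\beta(a_0)$ and $\theta+\beta(a_p)$.

If $t\varepsilon\le1/2$, then (5.4), (5.6) and Lemma 2 give, with the same asymptotic probability,

$$|S_n-\theta|\le C(1+t)\varepsilon R_m^{1/2}\le C'(1+t)\varepsilon^\kappa R_n^{1/2}.$$

Here $C'$ depends only on $\kappa$. It remains to choose $\varepsilon$ small. □

*Proof of Theorem 3.* All estimates below are uniform in the sense of the theorem. Put $\phi(y,b)=b\,\rho[y-b,y+b]$. If $[y-b,y+b]\subset\mathcal J$, symmetry of $K$ gives

$$|\beta(y,b)|=\int_0^1K(u)\int(bu-|s-y|)_+\,\rho(ds)\,du .$$

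Hence $|\beta(y,\cdot)|$ is convex and vanishes at $0$. By the doubling condition, for some $\gamma=\gamma(\Lambda)$,

$$c\,\phi(y,b)\le|\beta(y,b)|\le\phi(y,b),\qquad cb^{\gamma}\le\phi(y,b)\le\Lambda b .$$

Also $v(y,b)=V(y)b^{-1}(1+O(b))$, because $h/\bar L$ is Lipschitz. It follows that $R_n(x)=O(n^{-2/3})$ and that $b^*=b_n^*(x)\to0$.

We have $|\beta(x,b^*/2)|\le|\beta_n|/2$ and $|\beta(x,2b^*)|\le C|\beta_n|$. Comparing $Q_n$ at $b^*$ with its values at $b^*/2$ and $2b^*$ therefore gives, for large $n$,

$$c\,\sigma_n^2\le\beta_n^2\le2\sigma_n^2. \tag{5.7}$$

(i) ⇒ (iv). By (5.7), the uniform part of the Corollary applies to all pairs $(P,x)$ with $x$ in a given compact interval. Exhaust $\mathcal J$ by an increasing sequence of such intervals. At each $x$, use the estimator belonging to the first interval which contains $x$.

(iv) ⇒ (iii). Truncation does not increase the error of the pilot. For $j\ge0$ with $2^jb^*\le2\bar b(x)$ let

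$$\xi_j=|\tilde h_n(x)-h(x)|+\frac1{2^jb^*}\int_{|y-x|\le2^jb^*}|\tilde h_n(y)-h(y)|\,dy .$$

For $|y-x|\le2^jb^*$ we have

$$\phi(y,b^*)\le2^{-j}\phi(y,2^jb^*)\le\Lambda2^{-j}\phi(x,2^jb^*).$$

By (5.7), also $\sigma_n\le C2^{-j}\phi(x,2^jb^*)$. Consequently

$$R_n(y)^{1/2}\le Q_n(y,b^*)^{1/2}\le C2^{-j}\phi(x,2^jb^*).$$

These points $y$ stay in a compact subset of $\mathcal J$. So (iv) implies that $\Xi=\sum_j\xi_j/\phi(x,2^jb^*)$ has expectation $o(1)$.

Write (3.4) as $\hat\beta(b)^2+\hat v(b)/n$, and fix $0<a<1$. For $ab^*\le b\le\bar b(x)$, let $j\ge0$ be the smallest integer with $b\le2^jb^*$. Then

$$|\hat\beta(b)-\beta(x,b)|\le C_a\xi_j\le C_a'\,\Xi\,|\beta(x,b)|.$$

Further, $\hat v(b)/v(x,b)\to1$ in probability, uniformly on $[ab^*,b^*/a]$. This holds because $\xi_j=o_p(1)$ for fixed $j$ and $\sup|\bar L_n-\bar L|=o_p(1)$. Thus $\hat Q_n/Q_n\to1$ in probability, uniformly on this interval.

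Outside the interval we use two lower bounds. For all $b$ we have $\hat v(b)\ge c/b$ and $v(x,b)\ge c/b$. For $b\ge b^*/a$, convexity gives $|\beta(x,b)|\ge|\beta_n|/a$. By (5.7) we can thus choose $a$ so small that, with probability tending to one, both $Q_n$ and $\hat Q_n$ exceed $2R_n$ outside $[ab^*,b^*/a]$. Hence the minimizer of $\hat Q_n$ satisfies (iii).

(iii) ⇒ (ii). With the same $a$, the ratio $\hat s=\hat b_n/b^*$ lies in $[a,1/a]$ with probability tending to one. On this interval, $Q_n(x,sb^*)/R_n$ differs by $o(1)$ from

$$f(s)=\{\beta(x,sb^*)^2+\sigma_n^2/s\}/R_n .$$

So $f(1)=1$, $f\ge1-o(1)$ and $f(\hat s)=1+o_p(1)$. By (5.7), $f$ is strongly convex with a modulus bounded below. Therefore

$$1-o(1)\le f\Big(\frac{1+\hat s}2\Big)\le1+o_p(1)-c(\hat s-1)^2,$$

which gives $\hat s\to1$ in probability.

(ii) ⇒ (i). Choose $\eta_n\to0$ with $P(|\hat b_n/b^*-1|>\eta_n)\to0$. For $|b/b^*-1|\le\eta_n$, convexity and $|\beta(x,2b^*)|\le C\sigma_n$ give $|\beta(x,b)-\beta_n|\le C\eta_n\sigma_n$.

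Outside an event of exponentially small probability,

$$\hat\theta_n(b)-\theta-\beta(x,b)=Z(b),\qquad Z(b)=\int K_b\,\frac{dM}Y .$$

Since $K$ is Lipschitz, Fubini's theorem shows that $Z$ is absolutely continuous with derivative $Z'(b)=\int\partial_bK_b\,dM/Y$. From $E(1/Y)\le C/n$ we get $EZ'(b)^2\le C/(nb^3)$. Hence

$$E\sup_{|b/b^*-1|\le\eta_n}|Z(b)-Z(b^*)|\le C\eta_n\sigma_n .$$

Thus $\hat\theta_n(\hat b_n)-\hat\theta_n(b^*)=o_p(\sigma_n)$, and Lemma 1 gives (i). This last step is a uniform version of the bandwidth process argument of Müller and Wang (1990). □

For the lower bounds, fix a smooth function $\psi$ with $0\le\psi\le1$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. We use the following standard two-point bound.

**Lemma 4.** *Let $0<a,b\le1$. Suppose that $h_0\ge1$, that $h_0\le H$ on $[x-b,x+b]$, and that $h_1=h_0+a\psi((\cdot-x)/b)$. There is $c_0=c_0(H)>0$ such that, if $na^2b\le c_0$ and the censoring d.f. is the same under both hypotheses, every estimator satisfies*

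$$\sum_{i=0,1}P_{h_i}(|S_n-h_i(x)|\ge a/2)\ge1/2 .$$

*Proof.* The ratio of the two lifetime densities at $t$ differs from $1$ by at most $a1_{\{|t-x|\le b\}}+2ab$. Their $\chi^2$ divergence is therefore at most $Ca^2b$. For small $c_0$ the divergence of the $n$-fold products is at most $1$, so their total variation distance is at most $1/2$. Censoring does not increase this distance. □

*Proof of Theorem 4.* (a) Define $\alpha>0$ by $\kappa=1/(2\alpha+1)$. For small $\tau>0$ let $\mathcal P$ consist of the hazard functions

$$h_\omega(x+t)=1+|t|^\alpha+\tau\sum_{j\ge1}\omega_j2^{-j\alpha}\psi(2^jt),\qquad\omega\in\{0,1\}^{\mathbb N}.$$

The sum differs from its value at $0$ by $O(|t|^\alpha)$, and its derivative is $O(|t|^{\alpha-1})$. With $B=\int|u|^\alpha K(u)\,du$ we obtain, uniformly in $\omega$,

$$\beta(b)=Bb^\alpha(1+O(\tau)),\qquad\beta'(b)=\alpha Bb^{\alpha-1}(1+O(\tau)).$$

Let $V_0$ be the value of $V$ for $\omega=0$. Differentiating (2.3) gives

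$$v'(b)=-b^{-2}\int\{2K^2(u)+u(K^2)'(u)\}\,\frac{h_\omega}{\bar L}(x-bu)\,du .$$

So $bv(b)$ and $-b^2v'(b)$ both equal $V_0(1+O(\tau))$ for small $b$. For large $n$, the equation $Q_n'(b_n^*)=0$ now yields

$$b_n^*=b_n(1+O(\tau)),\qquad b_n=\Big(\frac{V_0}{2\alpha B^2n}\Big)^{\kappa},\qquad\frac{\beta_n^2}{R_n}=\kappa+O(\tau),\qquad R_n\asymp n^{\kappa-1}.$$

By Lemma 1, $d_n(T)=O(\tau)$ for $T_n=\hat\theta_n(b_n)$ and large $n$. Taking $\tau$ to be a small constant multiple of $\varepsilon$ gives the first assertions.

Let $j$ be the smallest positive integer for which $a=\tau2^{-j\alpha}$ and $b=2^{-j}$ satisfy $na^2b\le c_0$. For large $n$ we then have $a^2\ge c\,\tau^{2\kappa}n^{\kappa-1}$. Let the coordinates of $\omega$ be independent and uniform on $\{0,1\}$. Lemma 4, applied to the coordinate $\omega_j$, shows that the mean of $P_\omega(|S_n-\theta|\ge a/2)$ is at least $1/4$. By the reverse Fatou lemma, this probability has upper limit at least $1/4$ for some fixed $\omega$. The lower bound follows.

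(b) Let $\mathcal P$ consist of the hazard functions with $1\le h(x)\le2$ and

$$\tfrac12e^{-1/|t|}\le h(x+t)-h(x)\le2e^{-1/|t|}.$$

Put $b_n=2/\log n$. Then $\beta(b_n)^2\le4/n$, so that $R_n\le(1+o(1))V/(nb_n)$.

Since $K$ is positive on $(-1,1)$, we have $\log\beta(b)\sim-1/b$ as $b\to0$, uniformly on $\mathcal P$. For every $\eta>0$, therefore, $\beta(b)^2$ is of larger order than $R_n$, uniformly in $b\ge(1+\eta)b_n$. Thus $b_n^*\le(1+o(1))b_n$, and $\sigma_n^2\ge(1-o(1))V/(nb_n)$. Comparison with the bound on $R_n$ gives $b_n^*\sim b_n$ and $\beta_n=o(\sigma_n)$. By Lemma 1, $\hat\theta_n(b_n)$ is uniformly efficient.

Now apply Lemma 4 with $h_0(x+t)=1+e^{-1/|t|}$, $b=8/\log n$ and $a^2=c_0/(nb)$. For $|t|\ge b/2$ and large $n$ we have $e^{-1/|t|}\ge n^{-1/4}\ge2a$, so that $h_1\in\mathcal P$. Since $a^2\asymp R_n$, the assertion follows. □

## References

Abramson, I.: Arbitrariness of the pilot estimator in adaptive kernel methods. J. Multivariate Anal. **12**, 562–567 (1982)

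Armstrong, T.B., Kolesár, M.: Simple and honest confidence intervals in nonparametric regression. Quant. Econ. **11**, 1–39 (2020)

Banerjee, M., Durot, C., Sen, B.: Divide and conquer in nonstandard problems and the super-efficiency phenomenon. Ann. Stat. **47**, 720–757 (2019)

Bertail, P., Politis, D.N., Romano, J.P.: On subsampling estimators with unknown rate of convergence. J. Am. Stat. Assoc. **94**, 569–579 (1999)

Bibaut, A.F., van der Laan, M.J.: Data-adaptive smoothing for optimal-rate estimation of possibly non-regular parameters. arXiv:1706.07408 (2017)

Brown, L.D., Low, M.G.: A constrained risk inequality with applications to nonparametric functional estimation. Ann. Stat. **24**, 2524–2535 (1996)

Brown, L.D., Low, M.G., Zhao, L.H.: Superefficiency in nonparametric function estimation. Ann. Stat. **25**, 2607–2625 (1997)

Dalelane, C.: Exact oracle inequality for a sharp adaptive kernel density estimator. arXiv:math/0504382 (2005)

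Devroye, L., Lugosi, G.: Variable kernel estimates: on the impossibility of tuning the parameters. In: High dimensional probability II, pp. 405–424. Boston: Birkhäuser 2000

Hall, P.: On plug-in rules for local smoothing of density estimators. Ann. Stat. **21**, 694–710 (1993)

Imbens, G., Kalyanaraman, K.: Optimal bandwidth choice for the regression discontinuity estimator. Rev. Econ. Stud. **79**, 933–959 (2012)

Krieger, A.M., Pickands, J. III: Weak convergence and efficient density estimation at a point. Ann. Stat. **9**, 1066–1078 (1981)

Lepski, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. **35**, 454–466 (1990)

Loader, C.R.: Bandwidth selection: classical or plug-in? Ann. Stat. **27**, 415–438 (1999)

Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. **18**, 1269–1283 (1990)

Milgrom, P., Segal, I.: Envelope theorems for arbitrary choice sets. Econometrica **70**, 583–601 (2002)

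Müller, H.G., Wang, J.L.: Locally adaptive hazard smoothing. Probab. Th. Rel. Fields **85**, 523–538 (1990)

Pfanzagl, J.: On rates and limit distributions. Ann. Inst. Stat. Math. **51**, 755–778 (1999)

Ramlau-Hansen, H.: Smoothing counting process intensities by means of kernel functions. Ann. Stat. **11**, 453–466 (1983)

Sain, S.R., Scott, D.W.: Zero-bias locally adaptive density estimators. Scand. J. Stat. **29**, 441–460 (2002)

Stone, C.J.: An asymptotically optimal window selection rule for kernel density estimates. Ann. Stat. **12**, 1285–1297 (1984)

Woodroofe, M.: On choosing a delta-sequence. Ann. Math. Stat. **41**, 1665–1671 (1970)
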